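\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\theoremstyle{definition}
\newtheorem{exam}{\bf Example}

\begin{document}

\title{The balanced $p$-maxian problem on a tree\\ with free allocation of clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The balanced $p$-maxian problem asks for $p$ facilities and an allocation of clients that make the total distance large and the maximum workload small. It has been studied for two facilities on a tree, with allocations obtained by deleting an edge. We solve it on a tree for every $p$ when the clients, including those of a single vertex, may be divided freely among the facilities. For $m$ candidate sites we construct $p(m-p)+1$ location sets, independent of demands and service times, one of which is always optimal. This number cannot be reduced, and it gives a polynomial time algorithm. For equal service times, the same $p-1$ sites can be used along the whole Pareto frontier, and the problem on $n$ vertices is solved in $O(n\log n)$ time, independently of $p$. The corresponding median problem is NP-hard on a star.
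\end{abstract}

\section{Introduction}

Undesirable facilities, such as waste disposal plants, should be far from their clients. If distance is the only criterion, a few remote facilities receive all the work. On a tree, two facilities receive all of it, however many are built. In this paper we ask where the other facilities go when the work has to be shared, and whether their locations can still be found efficiently.

In the $p$-maxian problem every client uses the farthest of $p$ facilities, and the total weighted distance is maximized. Ting \cite{T84} solved the case $p=1$ on a tree in linear time. Burkard et al.\ \cite{BFK07} proved that for $p\ge2$ any set containing the two ends of a longest path is optimal, which again gives linear time. Kang and Cheng \cite{KC10} treated block graphs. The $p$-median problem, in which clients use the nearest facility and the total is minimized, is also polynomial on trees; Tamir \cite{T96} gave an $O(pn^2)$ algorithm.

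Workload constraints usually make location problems much harder. Berman et al.\ \cite{BDTW09} studied the minimization of the largest demand attracted by a facility. Sherali and Nordai \cite{SN88} obtained localization results for a capacitated 2-median on a tree. Facility location with opening costs and uniform capacities is NP-hard on trees even when demand can be split; see Tsidulko \cite{Ts26} and the references there. Choosing $p$ sites that serve equally many clients is also the committee selection rule of Monroe \cite{M95}, which remains NP-hard on strongly restricted preference domains \cite{BSU13,SYFE15}.

The closest work is that of Fathali and Zaferanieh \cite{FZ18}. They introduced the balanced $p$-median and $p$-maxian problems, in which the maximum workload is a second objective. Their algorithms are for $p=2$ on a tree, and they consider allocations obtained by deleting one edge. We know of no published algorithm for the balanced maxian problem with more facilities. Moreover, edge deletion can miss the best allocation already for $p=2$ (Example \ref{exstar}). We therefore keep their two objectives, let $p$ be part of the input, and allow every division of the clients among the facilities.

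Section 2 states the model. Section 3 shows that the median version is NP-hard on a star. Section 4 contains the main results, which concern the maxian version: a shortest possible list of candidate solutions for arbitrary service times, and an $O(n\log n)$ algorithm for equal service times.

\section{Problem definition}

Let $T=(V,E)$ be a tree with $n$ vertices, edge lengths $\ell_e\ge0$ and distance $d$. Vertex $v_i$ has $w_i\ge0$ clients, each with service time $t_i>0$. Put $z_i=w_it_i$ and $W=\sum_iw_i>0$. A set $S\subseteq V$ of $m\ge p$ \emph{sites} is given; the usual case is $S=V$.

A \emph{solution} consists of a set $X$ of $p$ distinct sites and an allocation $\xi_{ix}\ge0$ $(x\in X)$ with $\sum_x\xi_{ix}=w_i$. The \emph{load} of $x$ is $\nu_x=\sum_it_i\xi_{ix}$, and it may be zero. As in \cite{FZ18}, the total distance is called $f_1$ when it is minimized and $f_2$ when it is maximized:
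$$f_1=f_2=\sum_{i}\sum_{x\in X}\xi_{ix}\,d(v_i,x),\qquad f_3=\max_{x\in X}\nu_x .$$
For $0\le\lambda\le1$, the balanced $p$-median and $p$-maxian problems are
$$\min\ f_{pmed}=\lambda f_1+(1-\lambda)f_3,\qquad \max\ f_{pmax}=\lambda f_2-(1-\lambda)f_3 .$$
We also consider the \emph{bounded form}, which maximizes $f_2$ subject to $f_3\le B$. Every Pareto optimal solution is optimal for a bounded form.

The allocation is real valued unless we say otherwise. If whole vertices must be allocated, then minimizing $f_3$ alone contains the Partition problem. Nevertheless, our results are exact in two integral cases: whole vertices when all $z_i$ are equal, and whole clients when all $t_i$ are equal.

\begin{exam}\label{exstar}
Take a star with center $o$, leaves $a,b$ at distance $2$ from $o$, and a leaf $s$ at distance $1$. Let $w_o=0$, $w_a=w_b=1$, $w_s=2$, $t_i=1$, $p=2$ and $\lambda=1/4$.

Deleting $(o,a)$ or $(o,b)$ gives $f_3=3$ and $f_2\le14$, so $f_{pmax}\le5/4$. Deleting $(o,s)$ gives $f_3=2$. The sites $\{a,b\}$ then have $f_2=10$ and $f_{pmax}=1$, while the best sites $\{a,s\}$ have $f_2=12$ and $f_{pmax}=3/2$. Thus the ends of the diameter need not be optimal in the edge deletion model, contrary to \cite[Theorem 1]{FZ18}.

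With free allocation we can open $a$ and $b$ and send one client of $s$ to each. This gives $f_2=14$, $f_3=2$ and $f_{pmax}=2$.
\end{exam}

\section{Balanced $p$-median problem on a tree}

We first show that free allocation does not by itself make balancing easy. Like the reduction in \cite{Ts26}, ours starts from Subset Sum.

\begin{thm}\label{hard}
The balanced $p$-median problem is NP-hard on a star, even if $S=V$, all $t_i=1$ and $\lambda=1/3$.
\end{thm}

\begin{proof}
Given positive integers $a_1,\dots,a_r\le b$ and $1\le k\le r$, it is NP-complete to decide whether some $k$ of the $a_i$ have sum $b$. Put $A=\sum a_i$ and $K=A+8b$. The center $o$ has weight $2b$. For $i=1,\dots,r$, a leaf $v_i$ has weight $a_i$ and edge length $K/a_i-1$. One more leaf $v_0$ has weight $3b$ and edge length $(k+1)K$. All lengths are at least $K/b-1\ge2$. Let $p=r-k+2$. We claim that $f_1+2f_3\le kK+5b$ is attainable exactly when the required subset exists.

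If the subset exists, open all vertices except its leaves, and allocate those leaves to $o$. Then $f_1=kK-b$ and $f_3=3b$.

Conversely, take a solution that meets the bound. The leaf $v_0$ is open, since otherwise $f_1\ge(k+1)K$. The center is open, since otherwise $k-1$ leaves are closed and
$$f_1\ge(k-1)K-A+2b(K/b-1)=kK+6b.$$
So exactly $k$ of $v_1,\dots,v_r$ are closed. Let $\sigma$ be their total weight. Let $\alpha$ be the demand of $v_0$ not served at $v_0$, and let $\beta$ be the demand of $o$ and of the closed leaves not served at $o$. Then
$$f_1\ge kK-\sigma+2\alpha+2\beta,\qquad f_3\ge\max\{3b-\alpha,\ 2b+\sigma-\beta\}.$$
Hence $f_1+2f_3\ge kK+5b+|\sigma-b|$, and $\sigma=b$.
\end{proof}

\section{Balanced $p$-maxian problem on a tree}

\subsection{The exchange method}

In this subsection the service times are arbitrary. We regard the clients of $v_i$ as an interval of length $z_i$, so that an allocation cuts these intervals into finitely many pieces and workload is length. A solution \emph{dominates} another if its maximum load is no larger and no client is nearer to its facility.

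Ties are broken by a fixed ordering of the sites. Formally, move the $j$-th site to the end of a new pendant edge of length $2^j\varepsilon$. For small $\varepsilon>0$, strict inequalities between distances are preserved, every vertex has distinct distances to the sites, and distinct pairs of sites have distinct distances. Domination in the new tree implies domination in $T$. We say that a client \emph{prefers} the farther of two sites.

The first lemma is the familiar property of a diameter \cite{H73,BFK07}.

\begin{lem}\label{diam}
Let $\{a,b\}$ be the farthest pair in a set $U$ of sites. For every vertex $v$, the site of $U$ farthest from $v$ is $a$ or $b$.
\end{lem}

\begin{proof}
For $s\in U$, the four-point condition for trees gives
$$d(v,s)+d(a,b)\le\max\{d(v,a)+d(s,b),\ d(v,b)+d(s,a)\},$$
and both $d(s,a)$ and $d(s,b)$ are at most $d(a,b)$.
\end{proof}

Without loads, Lemma \ref{diam} lets us move two facilities to $a$ and $b$. With equal loads, we can still move one of them.

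\begin{lem}\label{exch}
Let $a,b,x,y$ be four sites whose farthest pair is $\{a,b\}$. Suppose that $x$ and $y$ each have load $B$. Then one of $x,y$ can be replaced by one of $a,b$, and the clients of $x$ and $y$ can be reallocated, so that both loads remain $B$ and no client is nearer to its facility.
\end{lem}

\begin{proof}
Exchange equal workloads of clients of $x$ who prefer $y$ and clients of $y$ who prefer $x$, until one of these two groups is exhausted. By symmetry, assume that now all clients of $x$ prefer $x$ to $y$. For $s\in\{a,b\}$, call the member of $\{s,x,y\}$ outside its farthest pair the \emph{inner} member. By Lemma \ref{diam}, it is the farthest of the three for no client.

Suppose that $x$ is inner in $\{s,x,y\}$ for some $s\in\{a,b\}$. Then the clients of $x$ prefer $s$ to $x$, and we replace $x$ by $s$.

Suppose that some $s\in\{a,b\}$ is inner in $\{s,x,y\}$. By Lemma \ref{diam}, the other member of $\{a,b\}$ is then the farthest of the four sites for every client. We replace $x$ by that member.

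In the remaining case $y$ is inner in both triples. Among the clients of $x$ and $y$, let $N$ consist of those who prefer $y$ to $x$. They are all served by $y$, so their workload is at most $B$. Each of them prefers both $a$ and $b$ to $y$. By Lemma \ref{diam}, one of $a,b$, say $a$, is the farthest of the four sites for a set $Q$ of clients of $x$ and $y$ with workload at least $B$. Choose a set $R$ of workload exactly $B$ with $N\subseteq R\subseteq N\cup Q$. Replace $y$ by $a$, allocate $R$ to $a$, and allocate the others to $x$. The clients in $R$ prefer $a$ to both $x$ and $y$, and the others prefer $x$ to $y$.
\end{proof}

Fix any vertex $v$, and number the sites $s_1,\dots,s_m$ by decreasing distance from $v$. For $k=1,\dots,p$, let $N_k$ consist of the $p-k$ sites among $s_{k+1},\dots,s_m$ that are farthest from $s_k$. Let $\mathcal L$ be the list consisting of $\{s_1,\dots,s_p\}$ and the sets
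$$\{s_1,\dots,s_{k-1}\}\cup N_k\cup\{x\},\qquad 1\le k\le p,\quad x\in\{s_{k+1},\dots,s_m\}\setminus N_k .$$
This list has $p(m-p)+1$ members. It does not depend on the demands, the service times, $\lambda$ or $B$.

\begin{thm}\label{list}
Every solution is dominated by a solution whose set of sites belongs to $\mathcal L$. Consequently, the balanced $p$-maxian problem on a tree and its bounded form can be solved in polynomial time, with $p$ part of the input.
\end{thm}

\begin{proof}
Let $B$ be the maximum load of the given solution. Add dummy clients at any vertex until every load equals $B$; they are discarded at the end. Consider all dominating solutions in which every load is $B$. If one of them uses $\{s_1,\dots,s_p\}$, we are done. Otherwise choose one, with site set $X$, for which the least index $k$ with $s_k\notin X$ is as large as possible. Subject to this, let $|X\cap N_k|$ be as large as possible.

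The set $X$ has $p-k+1$ members among $s_{k+1},\dots,s_m$. If $N_k\subseteq X$, then $X\in\mathcal L$. Otherwise take $b\in N_k\setminus X$. There are two sites $x,y\in X\cap\{s_{k+1},\dots,s_m\}$ outside $N_k$. Put $a=s_k$. Among $a,b,x,y$, the site $a$ is farthest from $v$, so it belongs to their farthest pair by Lemma \ref{diam}. The other member of that pair is $b$, by the definition of $N_k$. Lemma \ref{exch} replaces $x$ or $y$ by $a$ or $b$, which contradicts the choice of $X$.

For a fixed $X$, each of the two problems is a linear program in the variables $\xi_{ix}$ and $f_3$. We solve it for every $X\in\mathcal L$.
\end{proof}

If facilities may share a vertex, Lemma \ref{exch} can be applied repeatedly to the ends $a,b$ of one diameter, with ties broken in their favor. Then all facilities but one can be placed at $a$ and $b$. This is the balanced counterpart of the theorem of Burkard et al.\ \cite{BFK07}.

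Theorem \ref{list} also applies to partitions of $V$. For fixed $X$ and $B$, the bounded form is a transportation problem with supplies $z_i$ and capacities $B$. If all $z_i$ equal $z$, we solve it for $X\in\mathcal L$ and $B=z,2z,\dots,nz$. By integrality, this finds an optimal allocation of whole vertices in polynomial time.

The next example shows that no shorter list is possible in general, for any $m>p$.

\begin{exam}\label{extight}
Take a path $u_0,u_1,\dots,u_{m+1}$ with unit edges. For $i=1,\dots,m$, attach a site $r_i$ to $u_i$ by an edge of length $i(m+1-i)/(m+1)$. Then $d(u_0,r_i)$ increases strictly with $i$, and $d(u_{m+1},r_i)$ decreases strictly. Choose $0\le k\le p-1$ and $p-k\le j\le m-k$, and put $\theta=j/(m+1)$. Place demand $k+\theta$ at $u_0$ and demand $p-k-\theta$ at $u_{m+1}$. Let all service times be $1$, and let $B=1$.

For any $X$, the best allocation gives the last $k$ sites of $X$ to $u_0$ and the first $p-1-k$ sites to $u_{m+1}$. The remaining site $r_i$ is shared, and it contributes
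$$\theta d(u_0,r_i)+(1-\theta)d(u_{m+1},r_i)=\mbox{constant}-\frac{(i-j)^2}{m+1}.$$
So the only optimal set is $\{r_1,\dots,r_{p-1-k}\}\cup\{r_j\}\cup\{r_{m-k+1},\dots,r_m\}$. There are $p(m-p+1)$ choices of $(k,j)$. Two choices give the same set only when they are $(k,m-k)$ and $(k+1,p-1-k)$. Hence $p(m-p)+1$ different sets are needed.
\end{exam}

\subsection{An $O(n\log n)$ time method}

From now on the service times are equal, and by scaling $t_i=1$. We first show that $p-1$ sites can be chosen without knowing $\lambda$ or $B$. We then test each candidate for the last site in $O(\log n)$ time.

The case $p=1$ is the 1-maxian problem and the case $\lambda=0$ is trivial, so let $p\ge2$ and $\kappa=(1-\lambda)/\lambda$. By inserting $O(n)$ vertices and edges of length zero, we make all degrees at most three. We then replace every zero length by a symbolic $\varepsilon>0$. All numbers compared below are affine in $\varepsilon$, and the sites and loads returned do not depend on $\varepsilon$. By continuity, they are also optimal at $\varepsilon=0$. Thus we may assume that all lengths are positive.

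A \emph{point} is a vertex or an interior point of an edge. The \emph{branches} at a point $q$ are the components left when $q$ is removed. A \emph{load vector} is a vector $\nu\ge0$ on $S$ with sum $W$. We write $w(D)$ and $\nu(D)$ for the demand and the load in a set $D$. Let $G(\nu)$ be the largest value of $f_2$ over allocations with loads $\nu$, and put
$$M(q)=\sum_iw_id(v_i,q),\qquad C_\nu(q)=M(q)+\sum_{x\in S}\nu_xd(q,x).$$
Call $q$ a \emph{hub} of $\nu$ if $w(D)+\nu(D)\le W$ for every branch $D$ at $q$. This is Goldman's condition \cite{G71} for a 1-median of $w+\nu$. The next lemma is a bipartite form of the known relation between medians and maximum matchings on trees; see Tamir and Mitchell \cite{TM98}.

\begin{lem}\label{hub}
We have $G(\nu)=\min_qC_\nu(q)$, and the minimizers are exactly the hubs of $\nu$. If $T$ is rooted at a vertex $c$ and $T_e$ is the subtree below the edge $e$, then
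\begin{equation}\label{pen}
G(\nu)=C_\nu(c)-2\sum_{e\in E}\ell_e\max\{0,\ w(T_e)+\nu(T_e)-W\}.
\end{equation}
\end{lem}

\begin{proof}
The function $C_\nu$ is convex along paths, and its slope from $q$ into a branch $D$ is $2(W-w(D)-\nu(D))$. So its minimizers are the hubs. The triangle inequality gives $G(\nu)\le C_\nu(q)$ for all $q$.

Let $q$ be a hub, and forbid clients to be served in their own branch. The clients of a single branch $D$ can still reach load $W-\nu(D)\ge w(D)$. Any set of clients not contained in one branch can reach all sites. By Hall's condition a permitted allocation exists. All its routes pass through $q$, so its value is $C_\nu(q)$.

Finally, the edges with a positive term in (\ref{pen}) form a path from $c$ to a hub. Summing the changes of $C_\nu$ along this path gives (\ref{pen}).
\end{proof}

We next drop the limit on the number of facilities. Let $U\subseteq S$ with $|U|\ge p$, and let $I\subseteq[W/p,W]$ be a nonempty closed interval. Let $P$ be the polytope of pairs $(\nu,B)$ such that $B\in I$ and $\nu$ is a load vector supported on $U$ with all $\nu_x\le B$. Define the problem $R(U,I)$ and the function $\Phi$ by
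$$R(U,I):\ \max_{(\nu,B)\in P}\,\bigl(G(\nu)-\kappa B\bigr),\qquad\quad \Phi(q)=\max_{(\nu,B)\in P}\,\bigl(C_\nu(q)-\kappa B\bigr).$$
A site is \emph{full} if $\nu_x=B$, and \emph{partial} if $0<\nu_x<B$.

\begin{lem}\label{dual}
The optimal value of $R(U,I)$ is $\min_q\Phi(q)$. If $c$ minimizes $\Phi$ and $(\nu,B)$ is optimal, then $(\nu,B)$ attains $\Phi(c)$ and $c$ is a hub of $\nu$.
\end{lem}

\begin{proof}
Let $\gamma$ be the optimal value. Lemma \ref{hub} gives $\gamma\le\Phi(q)$ for all $q$. Since $C_\nu$ attains its minimum at a vertex, the minimax theorem gives a probability distribution $\pi$ on $V$ with
$$\gamma=\max_{(\nu,B)\in P}\Bigl(\sum_u\pi_uC_\nu(u)-\kappa B\Bigr).$$
Around each vertex $v$ take the ball of radius $\sum_u\pi_ud(u,v)$. These balls meet pairwise by the triangle inequality. They are subtrees, so they have a common point $q$, and then $\Phi(q)\le\gamma$. The second statement follows from
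$\gamma=G(\nu)-\kappa B\le C_\nu(c)-\kappa B\le\Phi(c)=\gamma$.
\end{proof}

For a vertex $u$, let $H(u)$ be the linear program that defines $\Phi(u)$, with the additional constraints
\begin{equation}\label{br}
\nu(D)\le W-w(D)\qquad\mbox{for every branch $D$ at $u$.}
\end{equation}
By Lemma \ref{hub}, its objective equals $G(\nu)-\kappa B$ on its feasible set. We find the right $u$ by centroid search, as in Kariv and Hakimi \cite{KH79}.

\begin{lem}\label{search}
After $O(n\log n)$ preprocessing that depends only on $T$, problem $R(U,I)$ can be solved by finding a pair that attains $\Phi(u)$ at $O(\log n)$ vertices $u$, and then solving $H(u)$ at no more than two vertices.
\end{lem}

\begin{proof}
Let $(\nu,B)$ attain $\Phi(u)$. For every $q$,
$$\Phi(q)\ge C_\nu(q)-\kappa B=\Phi(u)+C_\nu(q)-C_\nu(u).$$
If $u$ is a hub of $\nu$, it therefore minimizes $\Phi$. Otherwise exactly one branch $D$ violates (\ref{br}), and $C_\nu$ increases strictly into the other branches. Then all minimizers of $\Phi$ lie in $D\cup\{u\}$.

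We always take for $u$ a centroid of the subtree still under consideration; these centroids are precomputed. After $O(\log n)$ steps we have a vertex or an edge that contains a minimizer $c$. By Lemma \ref{dual}, $c$ is a hub of an optimal load vector. If $c$ is interior to an edge, both sides have $w+\nu$ equal to $W$, so both ends are hubs too. Hence it suffices to solve $H(u)$ at the vertex found, or at the two ends of the edge found.
\end{proof}

\begin{lem}\label{relax}
An optimal solution of $R(U,I)$ with at most two partial sites can be found in $O(n\log n)$ time.
\end{lem}

\begin{proof}
We first describe an extreme point $(\nu,B)$ of $H(u)$. If two constraints (\ref{br}) are tight, their branches contain all demand and all load. Hence, on the support of $\nu$, the tight constraints (\ref{br}) and the equation $\sum\nu_x=W$ amount to prescribing the totals of at most two disjoint blocks. There is either one block with total $W$, or two with totals $W-w(D)$ and $w(D)$ for a branch $D$.

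A block has at most one partial site, since otherwise load could be shifted in both directions. Suppose that $B$ is interior to $I$ and every nonempty block has a partial site. Then $B$ could be moved in both directions, with the full sites following and the partial sites compensating. Therefore $B$ is an end of $I$, or
\begin{equation}\label{cand}
kB\in\{W,\ w(D),\ W-w(D)\}\quad\mbox{for some branch $D$ and integer }1\le k\le p.
\end{equation}

For fixed $B$, the constraints of $H(u)$ are laminar, so the greedy rule solves it. This rule scans $U$ by decreasing distance from $u$ and gives each site as much load as the constraints allow. It takes $O(n)$ time after one sort. Its result, if feasible, is an extreme point for this $B$, and so has at most two partial sites. Feasibility is monotone in $B$, and the optimal value is concave in $B$. A binary search over the ends of $I$ and the $O(p)$ values (\ref{cand}) thus solves $H(u)$ in $O(n\log n)$ time.

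It remains to evaluate $\Phi(u)$ in $O(n)$ time. Let $d_1\ge d_2\ge\cdots$ be the distances from $u$ to the sites of $U$. For $W/(k+1)<B<W/k$, the best load vector fills the first $k$ sites and gives the rest to the next one. The objective then has slope
$$\sum_{i\le k}(d_i-d_{k+1})-\kappa$$
in $B$, which is nondecreasing in $k$. We locate its change of sign by repeated median selection, each time discarding half of the remaining distances and keeping the number and the sum of the larger ones discarded. This takes $O(n)$ time in total. The best $B$ is the nearest point of $I$ to the maximizer found. Lemma \ref{search} completes the proof.
\end{proof}

We now return to $p$ facilities. A set $F$ of $p-1$ sites is a \emph{core} if there is a point $c$ such that
\begin{align}
&d(c,r)\ge d(c,s)&&\mbox{for all $r\in F$ and $s\in S\setminus F$},\label{c1}\\
&w(D)+|F\cap D|\,W/p\le W&&\mbox{for every branch $D$ at $c$}.\label{c2}
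\end{align}

\begin{lem}\label{findcore}
A core exists and can be found in $O(n\log n)$ time.
\end{lem}

\begin{proof}
Solve $R(S,\{W/p\})$ by Lemma \ref{relax}, obtaining $\nu$. The search in Lemma \ref{search} gives a minimizer $c$ of $\Phi$, or an edge that contains one. On that edge $\Phi$ is the maximum of at most $p+1$ affine functions, one for each number of sites taken from a given side. So $c$ is found after sorting the distances on both sides.

The loads sum to $W$, and at most two sites are partial. Hence $p-1$ or $p$ sites are full. Let $F$ consist of $p-1$ full sites that are farthest from $c$. By Lemma \ref{dual}, $\nu$ attains $\Phi(c)$, so no site that is not full is farther from $c$ than a full site. This gives (\ref{c1}). Also $c$ is a hub of $\nu$, which gives (\ref{c2}).
\end{proof}

\begin{thm}\label{core}
Let the service times be equal and let $F$ be a core. For every solution there is a solution that contains all $p-1$ sites of $F$, with $f_2$ no smaller and $f_3$ no larger.
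\end{thm}

\begin{proof}
Root $T$ at $c$, subdividing an edge if necessary. Let the solution have site set $X$, loads $\nu$ and maximum load $B\ge W/p$. Suppose that $r\in F\setminus X$. Put
$$A=(X\cap F)\cup\{r\},\qquad Y=X\setminus F,$$
so that $|A|+|Y|=p+1$. We construct a load vector on $A\cup Y$ that is bounded by $B$, has no smaller value of $G$, and vanishes at some site of $Y$. That site can then be replaced by $r$, and repetition proves the theorem.

Choose $y\in Y$ whose path to $c$ shares the most edges with the path from $r$ to $c$. Then
\begin{equation}\label{sep}
r\in T_e,\ y\notin T_e\quad\Longrightarrow\quad T_e\cap Y=\emptyset .
\end{equation}
Consider the vectors obtained from $\nu$ by transferring load from $y$ to sites of $A$, such that no load exceeds $B$ and $G$ is at least $G(\nu)$. They form a compact set. Choose one, $\nu'$, with $\nu'_y$ least. If $\nu'_y=0$ we are done, so assume $\nu'_y>0$. Then $\nu'_r\le\nu_y-\nu'_y<B$.

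Call a subtree $T_e$ \emph{heavy} if $w(T_e)+\nu'(T_e)\ge W$. Every $s\in A$ with $\nu'_s<B$ lies in a heavy subtree that avoids $y$. Otherwise, by (\ref{pen}) and (\ref{c1}), a small further transfer from $y$ to $s$ would not decrease $G$. Two heavy subtrees that avoid $y$ cannot be disjoint, because $w+\nu'$ has total $2W$ and $\nu'_y>0$. So these subtrees are nested. Let $K$ be the largest. It contains every site of $A$ that is not full, in particular $r$. By (\ref{sep}), $K\cap Y=\emptyset$.

Since $K$ lies in a branch at $c$, condition (\ref{c2}) gives
$$\nu'(A\cap K)=\nu'(K)\ge W-w(K)\ge|A\cap K|\,W/p .$$
Each site of $A\setminus K$ has load $B\ge W/p$. Therefore
\begin{equation}\label{room}
\nu'(Y)\le W-|A|\,W/p=(|Y|-1)\,W/p\le(|Y|-1)B .
\end{equation}

Now redistribute the load within $Y$ in any way. A subtree $T_e\subseteq K$ keeps its load. A subtree $T_e\supseteq K$ stays heavy. A subtree $T_e$ disjoint from $K$ has demand plus load at most $W$. So by (\ref{pen}), $G$ is an affine function of the loads on $Y$. Over loads in $[0,B]$ with total $\nu'(Y)$, such a function is maximized by filling the sites one at a time in a suitable order. By (\ref{room}), the last site receives nothing.
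\end{proof}

\begin{thm}\label{fast}
For equal service times, the balanced $p$-maxian problem on a tree and its bounded form can be solved in $O(n\log n)$ time, independently of $p$. The same holds if the $w_i$ are integers and clients cannot be divided.
\end{thm}

\begin{proof}
Both problems maximize $G(\nu)-\kappa B$ over $B\in I$ and load vectors $\nu\le B$ with at most $p$ positive entries. For the weighted sum $I=[W/p,W]$. For the bounded form $I$ is a single point; a bound below $W/p$ is infeasible, and a bound above $W$ can be replaced by $W$. We treat separately
$$I'=I\cap[W/p,\ W/(p-1)]\qquad\mbox{and}\qquad I''=I\cap[W/(p-1),\ W],$$
omitting an empty interval, and keep the better result.

On $I''$, solve $R(S,I'')$ by Lemma \ref{relax}. At most $p-1$ sites are full, and at most $p-2$ are full if some site is partial. As at most two are partial, no more than $p$ sites are used.

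On $I'$, compute a core $F$. By Theorem \ref{core}, it suffices to solve $R(U,I')$ with $U=F\cup\{x\}$ for every $x\in S\setminus F$. Write $\nu_s=B-\delta_s$ for $s\in U$. The constraints of $P$ become
$$B\in I',\qquad\delta_s\ge0,\qquad\sum_{s\in U}\delta_s=pB-W .$$
The constraints $\delta_s\le B$ are redundant, since $pB-W\le B$ on $I'$. The objective at a vertex $u$ is
$$M(u)+B\sum_{s\in U}d(u,s)-\sum_{s\in U}\delta_sd(u,s)-\kappa B .$$
The constraints (\ref{br}) involve only $B$ and the total of $\delta$ in each branch. That total is best placed on the site of $U$ in the branch that is nearest to $u$. There are at most three branches, and $u$ itself may be a site. So both $\Phi(u)$ and $H(u)$ are linear programs with at most five variables and a bounded number of constraints.

Their coefficients are available in constant time. Two traversals of $T$ give, for all $u$ and all branches $D$ at $u$, the values $M(u)$, $\sum_{r\in F}d(u,r)$, $w(D)$ and $|F\cap D|$, and the site of $F\cap D$ nearest to $u$. The distance $d(u,x)$ and the branch containing $x$ are obtained from lowest common ancestor queries, which take constant time after linear preprocessing \cite{HT84}. By Lemma \ref{search}, each $x$ therefore costs $O(\log n)$ time.

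At the end we have optimal loads and a vertex $u$ that is a hub. To recover the allocation, solve the transportation problem of Lemma \ref{hub} between the at most four parts at $u$, namely $u$ and its branches. Then distribute the amounts within the parts by a linear scan.

For indivisible clients, $B$ must be an integer. For integer $B$ and fixed sites, an optimal allocation can be taken integral. Shrink $I'$ and $I''$ to have integer ends. In each problem $R(U,\cdot)$ above, the optimal value is concave in $B$. So a best integer $B$ is the floor or the ceiling of the value found, and two more calls with fixed $B$ determine it. For the best site set and bound, the greedy rule of Lemma \ref{relax} returns integer loads, and the allocation recovered from them can be taken integral.
\end{proof}

\begin{exam}\label{exnum}
Take a path of length $10$ from $u$ to $u'$, with $w_u=2$, $w_{u'}=10$ and no other demand. At distances $0,1,4,8$ from $u$, attach sites $r_1,r_2,r_3,r_4$ by edges of lengths $2,2,4,3$. Their distances from $u$ are $2,3,8,11$, and from $u'$ they are $12,11,10,5$. Let $p=3$. The set $F=\{r_1,r_2\}$ is a core with $c=u'$, since $2+2\cdot4\le12$. Table \ref{tab} lists optimal solutions for all $\lambda$. The loads change with $\lambda$, but only one facility moves.

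\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
\hline
$\lambda$ & sites & loads & $f_2$ & $f_3$\\
\hline
$[0,\ 0.1]$ & $r_1,r_2,r_3$ & $4,4,4$ & 128 & 4\\
$[0.1,\ 0.5]$ & $r_1,r_2,r_4$ & $5,5,2$ & 137 & 5\\
$[0.5,\ 1]$ & $r_1,r_2,r_4$ & $10,0,2$ & 142 & 10\\
\hline
\end{tabular}
\caption{Optimal solutions in Example \ref{exnum}.}\label{tab}
\end{table}
\end{exam}

\section{Summary and conclusion}

With free allocation, balancing separates the two classical problems on a tree: the $p$-median problem becomes NP-hard, while the $p$-maxian problem stays polynomial. For arbitrary service times, an optimal location set always lies in a list of $p(m-p)+1$ sets that depends only on the tree, the sites and $p$, and this length is best possible. For equal service times, $p-1$ sites serve the whole Pareto frontier, and an optimal solution is found in $O(n\log n)$ time. We do not know whether linear time is possible, as it is without balancing.

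\end{document}
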